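# Ceteris Paribus Preferences with Feedback: Universality and the Limits of Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP-network describes preferences through local statements, each involving a variable and a few parents. The known guarantees for learning these networks from passively observed comparisons assume an acyclic network and comparisons of a special form. We determine how far prediction is possible without these assumptions.

We first prove that three parents are universal. With auxiliary variables, every partial order decidable in polynomial space is exactly represented by a polynomial-size satisfiable binary CP-network of in-degree three. We then classify learnability from arbitrary comparisons. Satisfiable networks of any fixed in-degree $k\ge3$ are PAC-learnable if and only if BPP = PSPACE. In-degree two is cryptographically hard, even with a single feedback edge. In-degree one is learnable, and so are acyclic networks of any fixed in-degree. Along the way we show that satisfiability and ordering queries are PSPACE-hard for explicit tables with three parents.

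## 1 Introduction

The appeal of CP-networks (CP-nets for short) lies in their locality [Boutilier *et al.*, 2004]. If a user's preference over each attribute depends on only a few others, then her preferences have a short description, and few observations suffice in principle to predict her choices. The basic question for elicitation is whether this prediction can also be made efficiently.

Dimopoulos, Michael, and Athienitou [2009] formulated the question in the PAC model, with a learner that observes comparisons entailed by an unknown CP-net. They proved that fitting an acyclic CP-net of bounded in-degree is NP-hard. They gave a learner for acyclic CP-nets whose comparisons satisfy a condition called *transparency*, and showed that a much faster learner would also learn juntas. They left open other classes of CP-nets, non-binary variables, TCP-nets, and online learning. Later work has concentrated on acyclic networks, mostly with queries or with comparisons that differ on one variable [Chevaleyre *et al.*, 2010; Koriche and Zanuttini, 2010; Alanazi *et al.*, 2020].

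A rational user, however, need only have a *satisfiable* CP-net, one that agrees with some ranking of the outcomes. Her attributes may well depend on one another. Goldsmith *et al.* [2008] proved that satisfiability and dominance are PSPACE-complete for cyclic CP-nets, but their conditions are formulas over unboundedly many parents. Moreover, hardness of dominance does not by itself obstruct prediction. A predictor is promised that two outcomes are comparable, and only has to say which is better. Any value function consistent with the CP-net does this. Acyclic CP-nets always have compact value functions, although their dominance problem is NP-hard. Brafman *et al.* [2004], who proved the former fact, asked whether it extends to satisfiable cyclic networks; see also [Brafman and Domshlak, 2008].

We show that locality and satisfiability together impose essentially no structure on preferences. Our main result compiles any relation given by a circuit into a binary CP-net with three parents per variable, preserving both reachability and the absence of cycles. Satisfiable CP-nets of in-degree three therefore represent exactly the partial orders decidable in polynomial space. This yields the last entry of the following classification, whose other entries we also prove. No entry assumes transparency.

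| Binary CP-nets | PAC-learnable from arbitrary comparisons? |
|---|---|
| acyclic, fixed in-degree $k$ | yes, at the cost of $k$-juntas up to a polynomial |
| satisfiable, in-degree 1 | yes |
| satisfiable, in-degree 2 | no, unless RSA can be inverted |
| satisfiable, fixed in-degree $k\ge3$ | if and only if BPP = PSPACE |

The difficulty in the compilation is to keep the CP-net satisfiable. An improving cycle may start at any outcome and may ignore any set of variables forever. This separates our problem from the convergence of asynchronous dynamics under fair schedules [Engelberg *et al.*, 2013; Jaggard *et al.*, 2017]. Hard instances of local search [Schäffer and Yannakakis, 1991] avoid cycles through an explicit objective function, which is precisely what would make prediction easy.

Our components come from asynchronous circuit design: the C-element [Muller and Bartky, 1959], dual-rail logic with completion detection [Sparsø and Furber, 2001], and the principle that a stuck gate should halt the circuit [Beerel and Meng, 1992]. We arrange them so that a counting argument forces *every* improving cycle, wherever it starts, to perform a correct computation.

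## 2 CP-networks

A **CP-net** $N$ over a set $\mathcal V$ of $n$ variables gives each $X\in\mathcal V$ a set of parents in $\mathcal V\setminus\{X\}$ and a conditional preference table (CPT). The CPT totally orders the values of $X$ for every assignment to the parents. The graph of $N$ has an edge from each parent to its child. Variables are binary unless stated otherwise. We write $X\leftarrow\psi$ when the preferred value of $X$ is the value of the formula $\psi$ over its parents.

An *outcome* assigns a value to every variable. An *improving flip* changes one variable to a better value given its parents. An *improving sequence* consists of one or more consecutive improving flips, and its *moments* are the outcomes along it. It is an *improving cycle* if it ends where it starts.

**Definition 1.** *A CP-net $N$ is **satisfiable** if it has no improving cycle. In that case $N$ **entails** $o\succ o'$, written $N\models o\succ o'$, if an improving sequence leads from $o'$ to $o$. A **value function** for $N$ is a numerical function $f$ with $f(o)>f(o')$ whenever $N\models o\succ o'$.*

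This is equivalent to the usual semantics in terms of rankings [Boutilier *et al.*, 2004]. Let $\mathcal S_k$ be the class of satisfiable CP-nets of in-degree at most $k$, and let $\mathcal N_k\subseteq\mathcal S_k$ consist of the acyclic ones.

We often use the fact that a variable whose preferred value is constant along an improving cycle is itself constant, since it cannot flip in both directions.

**Example 1.** *The CP-net $A\leftarrow C$, $B\leftarrow A$, $C\leftarrow B$ merely asks three variables to agree. Yet it has the improving cycle $100,110,010,011,001,101,100$. A direct simulation of a circuit with feedback risks the same failure: holding some gates fixed may leave a ring around which a pulse travels forever.*

## 3 Compiling a Relation into a CP-net

A variable cannot be its own parent, so we store a bit in two variables.

**Definition 2 (Latch).** *Let $\sigma_1,\sigma_0$ be mutually exclusive conditions that together mention at most two variables. The **latch** $W$ with these conditions consists of two further variables $W',W$ with*
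$$W'\leftarrow\sigma_1\vee(W\wedge\neg\sigma_0),\qquad W\leftarrow W'.$$
*The latch **holds** $v$ when $W'=W=v$.*

While $\sigma_v$ is true, the latch can be brought to hold $v$ by flipping $W'$ and then $W$, as needed. The next lemma gives a converse.

**Lemma 1 (Latch Behavior).** *Consider a latch $W$ along an improving sequence.*

*(a) If it holds $1-v$, it continues to do so as long as $\sigma_v$ is false.*

*(b) Suppose that the sequence restores the initial values of the latch and of the variables in its conditions, and that $W$ flips $t>0$ times. Then there are $t$ moments at which, read cyclically, $\sigma_1$ and $\sigma_0$ are alternately true.*

*Proof.* If the latch holds $1-v$ and $\sigma_v$ is false, both of its variables have their preferred values. This gives (a). Immediately after a flip of $W$, the latch holds the new value. By (a), between two cyclically consecutive flips of $W$, the second of them to $v$, there is a moment at which $\sigma_v$ is true. □

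Let $R(a,b)$ be a Boolean circuit with $a,b\in\{0,1\}^m$. We view $R$ as a directed graph with an edge $a\to b$ whenever $R(a,b)=1$. Loops count as cycles. By De Morgan's laws, $R(a,b)=R^+(a,\neg a,b,\neg b)$ for a circuit $R^+$ of size $O(|R|)$ made of binary AND and OR gates.

The CP-net $N_R$ has a **clock** variable $S$ and three further parts. Throughout, $j$ ranges over $1,\dots,m$.

**The register** consists of latches $A_1,\dots,A_m$. The conditions of $A_j$ are
$$\sigma_1=U_j^1\wedge\neg U_j^0,\qquad \sigma_0=U_j^0\wedge\neg U_j^1 .$$

**The work variables** include the following:
$$
\begin{aligned}
B_j^1&\leftarrow S\wedge\neg B_j^0, & B_j^0&\leftarrow S\wedge\neg B_j^1,\\
U_j^1&\leftarrow S\wedge T\wedge B_j^1, & U_j^0&\leftarrow S\wedge T\wedge\neg B_j^1,\\
E_j^1&\leftarrow S\wedge A_j'\wedge A_j,\qquad & E_j^0&\leftarrow S\wedge\neg A_j'\wedge\neg A_j .
\end{aligned}
$$
The remaining work variables are the gates of two monotone circuits of fan-in two, with output gates $T$ and $D$:
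$$
\begin{aligned}
T:&\quad R^+(A,\neg A,B^1,B^0)\wedge\textstyle\bigwedge_j(B_j^0\vee B_j^1),\\
D:&\quad T\wedge\textstyle\bigwedge_j\big((B_j^0\wedge E_j^0)\vee(B_j^1\wedge E_j^1)\big).
\end{aligned}
$$
The second circuit takes the variable $T$ as an input. A gate $G$ that applies $\circ\in\{\wedge,\vee\}$ to inputs $y,z$ has the CPT $G\leftarrow S\wedge(y\circ z)$.

Informally, the variables $B$ guess a successor of the stored vertex, and $T$ tests the guess. The variables $U$ write it to the register, the variables $E$ read it back, and $D$ reports completion. Every work variable prefers 0 when $S=0$.

**The controller** watches the work variables, which we list as $G_1,\dots,G_r$. It consists of the following latches, where $1\le i\le r$ and $C_0$ stands for $M_0$.

| Latch | $\sigma_1$ | $\sigma_0$ |
|---|---|---|
| monitor $M_0$ | $S\wedge D$ | $\neg S$ |
| monitor $M_i$ | $S$ | $\neg S\wedge\neg G_i$ |
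| collector $C_i$ | $C_{i-1}\wedge M_i$ | $\neg C_{i-1}\wedge\neg M_i$ |

Finally, the CPT of the clock is $S\leftarrow\neg C_r$.

The CP-net $N_R$ has $O(m+|R|)$ variables, each with at most three parents, and is constructible in polynomial time. For $a\in\{0,1\}^m$, let $e(a)$ be the outcome in which the register holds $a$ and all other variables are 0. Up to the order of the variables, $e(a)=aa0\cdots0$.

## 4 Properties of the Compiled CP-net

We show that $N_R$ can follow every edge of $R$, and that it has no other way of returning to an outcome or of moving between encoded vertices.

**Theorem 1 (Completeness of the Compilation).** *If $R(a,b)=1$, then an improving sequence of $N_R$ leads from $e(a)$ to $e(b)$.*

*Proof.* Perform the following steps, each of which is improving by the CPTs above.

1. Raise $S$, and then every $B_j^{b_j}$.
2. In topological order, raise the gates of the first circuit that evaluate to 1. These include $T$.
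3. Raise every $U_j^{b_j}$, bring each $A_j$ to hold $b_j$, and raise every $E_j^{b_j}$.
4. Leaving $T=1$, raise the gates of the second circuit that evaluate to 1. These include $D$.
5. Bring all monitors, and then $C_1,\dots,C_r$, to hold 1.
6. Lower $S$, and then every work variable that is 1.
7. Bring all monitors, and then $C_1,\dots,C_r$, to hold 0.

The resulting outcome is $e(b)$. □

Call an improving sequence *closed* if its first and last outcomes agree outside the register. Improving cycles are closed, and so are sequences from $e(a)$ to $e(b)$. Read a closed sequence cyclically, and define a *$v$-phase* to be a maximal interval of moments with $S=v$.

The key step is the next lemma. It assumes nothing about the initial state of the controller.

**Lemma 2 (Synchronization).** *In a closed sequence in which $S$ flips, every 1-phase begins with all work variables equal to 0, and contains a moment with $D=1$.*

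*Proof.* Let $S$ flip $t>0$ times, so that there are $t$ phases. The flips of $S$ are made alternately at moments with $C_r=0$ and with $C_r=1$. Hence $C_r$ flips at least $t$ times.

Suppose that $C_i$ flips at least $t$ times, where $i\ge1$. By Lemma 1(b), there are at least $t$ moments at which the pair $(C_{i-1},M_i)$ cyclically alternates between $11$ and $00$. So both of these variables flip at least $t$ times. By downward induction, every monitor flips at least $t$ times.

Fix a monitor, and let it flip $t'\ge t$ times. Take the $t'$ moments given by Lemma 1(b). The condition $\sigma_v$ of any monitor implies $S=v$. Thus $S$ flips at least once between any two cyclically consecutive moments of this list. Since $S$ flips only $t$ times, we have $t'=t$, and each phase contains exactly one of the moments.

For $M_0$, this says that every 1-phase contains a moment with $D=1$. For $M_i$ with $i\geq1$, it says that every 0-phase contains a moment with $G_i=0$. As $G_i$ prefers 0 throughout that phase, it is still 0 when the next 1-phase begins. □

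**Lemma 3 (One Round).** *Let an improving sequence begin with $S=1$ and all work variables equal to 0. Suppose that $S$ flips, and that $D$ becomes 1 before it first does. Then there is $b\in\{0,1\}^m$ such that:*

*(a) the register holds $b$ from the first flip of $S$ until just after the second, or until the end if there is no second;*

*(b) if the register initially holds $a$, then $R(a,b)=1$.*

*Proof.* Consider the part of the sequence before the first flip of $S$. Each pair $(B_j^0,B_j^1)$ starts at $00$. After one flip both of its variables have their preferred values, so the pair flips at most once.

Every gate starts at 0 and rises only when its formula is true. Induction over the gates gives the following property of both monotone circuits.

> (∗) If the output is 1 at some moment, then the circuit evaluates to 1 when exactly those inputs that were true at some earlier moment are set to 1.

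By (∗) for $D$, the variable $T$ becomes 1. Let $\tau$ be the first moment with $T=1$. By (∗) for $T$, every pair $(B_j^0,B_j^1)$ has flipped before $\tau$. Define $b_j$ by $B_j^{b_j}=1$.

The variable $U_j^{1-b_j}$ prefers 0 before $\tau$, because $T=0$. It prefers 0 from $\tau$ until $S$ flips, because $B_j^1=b_j$. It also prefers 0 while $S=0$. So it remains 0, and the condition $\sigma_{1-b_j}$ of $A_j$ remains false, from the beginning to the end of the period in (a).

Since $B_j^{1-b_j}$ stays 0, property (∗) for $D$ shows that $E_j^{b_j}$ rises before $S$ flips. When it rises, $A_j$ holds $b_j$. Lemma 1(a) now gives (a).

For (b), all the variables $U_j^v$ are 0 up to $\tau$, so the register holds $a$ up to $\tau$. Every input of $R^+$ that was true before $\tau$ is therefore true in $(a,\neg a,b,\neg b)$. By (∗) and monotonicity, $R(a,b)=1$. □

**Theorem 2 (Soundness of the Compilation).** *If an improving sequence of $N_R$ leads from $e(a)$ to $e(b)$, then $R$ has a nonempty walk from $a$ to $b$. If $N_R$ has any improving cycle, then $R$ has a cycle.*

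*Proof.* At $e(a)$ only $S$ can flip. So the first 1-phase of a sequence from $e(a)$ to $e(b)$ begins with the register holding $a$. By Lemma 2, we may apply Lemma 3 at the beginning of each 1-phase. The successive contents of the register form a nonempty walk from $a$ to $b$.

Next consider an improving cycle in which $S$ flips, and traverse it repeatedly. By Lemmas 2 and 3(a), every 1-phase begins with the register holding the vertex produced by the preceding 1-phase. By Lemma 3(b), these vertices form a nonempty closed walk in $R$.

It remains to exclude improving cycles in which $S$ is constant. We show that every variable would then be constant.

If $S=0$, all work variables prefer 0 and are constant. If $S=1$, any flip of a pair $(B_j^0,B_j^1)$ leads to $01$ or $10$, which cannot be left. So these pairs are constant, and one of $U_j^0,U_j^1$ prefers 0 throughout and is constant. In either case, the two conditions of the latch $A_j$ cannot both occur in the cycle. By Lemma 1(b), the variable $A_j$ is constant.

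Now take, in order, the gates of the first circuit, the $U_j^v$, the $A_j'$, the $E_j^v$, and the gates of the second circuit. Each has only constant parents when its turn comes, and so is constant. Finally take the monitors and then $C_1,\dots,C_r$. Each of these latches has constant, mutually exclusive conditions. Its unprimed variable is constant by Lemma 1(b), and hence so is its primed variable. □

The two theorems together give:

**Corollary 1 (Compilation).** *The CP-net $N_R$ is satisfiable if and only if $R$ is acyclic. In that case, $N_R\models e(b)\succ e(a)$ if and only if $R$ has a nonempty walk from $a$ to $b$.*

Thus any language of strict preferences whose single improvement steps are checkable in polynomial time translates into CP-nets with three parents. This includes TCP-nets and CP-nets with arbitrary formulas as conditions. In fact, we obtain an exact description of the expressive power of $\mathcal S_3$.

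**Theorem 3 (Universality of Three Parents).** *For each $m$, let $>_m$ be a strict partial order on $\{0,1\}^m$. The following are equivalent.*

*(i) The relation $y>_m x$ is decidable in polynomial space.*

*(ii) There are CP-nets $N_m\in\mathcal S_3$, constructible in time polynomial in $m$, such that for all $x,y\in\{0,1\}^m$,*
$$y>_m x\iff N_m\models yy0\cdots0\succ xx0\cdots0 .$$

*Proof.* An improving sequence can be guessed one flip at a time. So (ii) implies (i), because NPSPACE = PSPACE.

Assume (i), and take a deterministic machine deciding $y>_m x$ whose configurations have $p=\mathrm{poly}(m)$ bits. Let $\mathrm{init}(x,y)$ be its initial configuration. Let $\mathrm{next}$ be its transition function, extended to fix halting configurations and invalid strings.

As in [Goldsmith *et al.*, 2008], we attach a counter. Put $\ell=2^{p+1}-1$. The vertices of $R$ are the tuples $(x,y,t,\kappa)$ with $0\le t\le\ell$ and $\kappa\in\{0,1\}^p$. Its edges are
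$$
\begin{aligned}
(x,0,0,0)&\to(x,y,1,\mathrm{init}(x,y)) &&\text{for all }x,y,\\
(x,y,t,\kappa)&\to(x,y,t+1,\mathrm{next}(\kappa)) &&\text{for }0<t<\ell,\\
(x,y,\ell,\kappa)&\to(y,0,0,0) &&\text{for accepting }\kappa.
\end{aligned}
$$
A circuit for $R$ is constructible in polynomial time.

Call $(x,0,0,0)$ the idle vertex of $x$. A nonempty walk from the idle vertex of $x$ to that of $y$, with no idle vertex in between, exists exactly when $y>_m x$. Since $>_m$ is transitive, the same is true without the restriction on intermediate vertices.

Every edge either increases the counter or enters an idle vertex. A cycle would therefore give $x>_m x$ for some $x$, so $R$ is acyclic. Apply Corollary 1 and reorder the variables. □

An *ordering query* asks to list two distinct outcomes in an order that does not contradict entailment. For acyclic CP-nets such queries take polynomial time [Boutilier *et al.*, 2004].

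**Corollary 2 (Reasoning with Three Parents).**

*(a) Satisfiability of binary CP-nets of in-degree three is* PSPACE*-complete.*

*(b) For every $L\in$* PSPACE *there are CP-nets $N_m\in\mathcal S_3$ and outcomes $o_{x,0},o_{x,1}$ for $x\in\{0,1\}^m$, all constructible in polynomial time, such that $o_{x,0},o_{x,1}$ differ on two variables and*
$$N_m\models o_{x,L(x)}\succ o_{x,1-L(x)}.$$
*Hence ordering queries for $\mathcal S_3$ are* PSPACE*-hard, even on comparable outcomes.*

*(c) The CP-nets in $\mathcal S_3$ have value functions computed by polynomial-size circuits if and only if* PSPACE ⊆ P/poly.

*Proof.* For (a), an improving cycle can be guessed in polynomial space. For hardness, take a polynomial-space machine and one input. Use the graph of Theorem 3 with the components $x,y$ omitted, so that there is a single idle vertex. This graph has a cycle exactly when the machine accepts. Apply Corollary 1 and the closure of PSPACE under complement.

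For (b), apply Theorem 3 to the order on $\{0,1\}^{m+1}$ whose only relations are $(x,L(x))>(x,1-L(x))$.

For (c), small value functions for the CP-nets in (b) give small circuits for $L$. Conversely, the number of outcomes $o'$ with $N\models o\succ o'$ is a value function. It is computable from $N$ and $o$ in polynomial space. □

A binary CP-net can also be read as a two-action graphical game without ties, whose ordinal potentials are its value functions. Exact potentials of graphical games decompose into local terms [Babichenko and Tamuz, 2016]. By (c), ordinal potentials need not have small circuits at all, unless PSPACE ⊆ P/poly.

## 5 Predicting from Arbitrary Comparisons

We use the model of [Dimopoulos *et al.*, 2009], and require of a hypothesis only that it can be evaluated efficiently.

**Definition 3 (PAC-Learnability).** *A class of CP-nets of bounded in-degree is **PAC-learnable** if some randomized algorithm has the following property. Let $N$ be in the class, let $\mathcal D$ be any distribution over comparisons entailed by $N$, and let $\varepsilon,\delta\in(0,1]$. Given $\mathcal V,\varepsilon,\delta$ and independent draws from $\mathcal D$, the algorithm runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$ it returns a circuit $h$ on unordered pairs of outcomes such that*
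$$\Pr_{(o\succ o')\sim\mathcal D}\big[h(\{o,o'\})=o\big]\ge1-\varepsilon .$$

Some requirement on evaluation is necessary. Without one, the sample itself would be a valid hypothesis, read as a name for the first CP-net that entails it. Acyclic CP-nets meet our requirement through ordering queries.

For three parents we use the following result of Trevisan and Vadhan [2007]. There are a PSPACE-complete language $L$ and a polynomial $q$ with two properties.

- *Downward self-reducibility.* A polynomial-time algorithm computes $L(x)$ using queries to $L$ on shorter strings only.
- *Self-correctability.* Given an oracle that agrees with $L$ on at least a $1-1/q(i)$ fraction of $\{0,1\}^i$, a randomized polynomial-time algorithm computes $L(x)$ with probability at least $2/3$, for every $x\in\{0,1\}^i$.

The method for turning a learner for such a language into an algorithm is due to [Impagliazzo and Wigderson, 2001; Fortnow and Klivans, 2009].

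**Theorem 4 (Learning with Three Parents).** *Fix $k\ge3$. The class $\mathcal S_k$ is PAC-learnable if and only if* BPP = PSPACE. *This holds even if the compared outcomes are promised to differ on exactly two variables.*

*Proof.* Suppose that a learner exists. To decide $L$ on inputs of length $m$, we build circuits for $L$ on the lengths $i=1,\dots,m$ in turn.

At stage $i$, the earlier circuits and downward self-reducibility let us compute $L(x)$ for a uniformly random $x\in\{0,1\}^i$. We can therefore generate the comparisons $o_{x,L(x)}\succ o_{x,1-L(x)}$ of Corollary 2(b). Run the learner on them with $\varepsilon=1/q(i)$ and $\delta=1/(6m)$. If it succeeds, its hypothesis gives a circuit that agrees with $L$ on a $1-1/q(i)$ fraction of the inputs.

Use this circuit as the oracle of the self-corrector. Reduce the error to $2^{-i}/(6m)$ by majority vote, and fix the random bits at random. The resulting circuit is correct on all of $\{0,1\}^i$, except with probability $1/(6m)$.

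The earlier circuits serve only to label examples, so the size of each new circuit is bounded by one fixed polynomial in $m$. The whole procedure takes polynomial time and fails with probability at most $1/3$. Hence $L\in$ BPP, and BPP = PSPACE.

Conversely, suppose that BPP = PSPACE. There are $2^{O(n\log n)}$ CP-nets in $\mathcal S_k$ over $\mathcal V$. Draw a sample $\mathcal P$ of size $O((n\log n+\log(1/\delta))/\varepsilon)$. By a union bound, with probability $1-\delta/2$ every one of them that entails $\mathcal P$ entails a fresh comparison with probability at least $1-\varepsilon$.

Given $\mathcal P$ and a pair of outcomes, polynomial space suffices to find the first such CP-net and order the pair by it, with a fixed default for incomparable pairs. This computation is then in BPP. Reduce its error to $4^{-n}\delta/2$, and fix $\mathcal P$ and randomly chosen bits. With probability $1-\delta/2$, the resulting circuit performs the computation correctly on every pair. □

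The number of differing variables cannot be lowered. When outcomes differ on one variable, each CPT can be learned separately by exhaustive search over its parent set.

For two parents we use a different construction, based on the classical representation of formulas by series-parallel switching networks. Kearns and Valiant [1994] showed that PAC-learning Boolean formulas, by any efficiently evaluable hypotheses, would give randomized polynomial-time algorithms for inverting RSA and factoring Blum integers.

**Theorem 5 (Learning with Two Parents).** *If $\mathcal S_2$ is PAC-learnable, then so are Boolean formulas. This holds even for CP-nets that become acyclic when one edge is deleted, and for outcomes that differ on two variables.*

*Proof.* Let $\varphi$ be a formula over $X_1,\dots,X_m$ with $s$ leaves, binary connectives, and negations only at the leaves. Write $\neg\varphi$ in the same form. The $X_j$ will be parentless variables, which we call inputs.

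For a formula $\psi$ and a variable $Y$, define a gadget $\Gamma(\psi,Y)$ with a designated output.

- If $\psi$ is a literal, the output is a new *leaf variable* $Z\leftarrow Y\wedge\psi$.
- If $\psi=\psi_1\wedge\psi_2$, build $\Gamma(\psi_1,Y)$ with output $Z_1$. Then build $\Gamma(\psi_2,Z_1)$ and use its output.
- If $\psi=\psi_1\vee\psi_2$, build $\Gamma(\psi_1,Y)$ and $\Gamma(\psi_2,Y)$ with outputs $Z_1,Z_2$. The output is a new variable $Z\leftarrow Z_1\vee Z_2$.

Take two more variables $P,Q$. Let $Q$ prefer the value of the output of $\Gamma(\varphi,P)$, and let $P$ prefer that of $\Gamma(\neg\varphi,Q)$. Pad with isolated variables to a total of $m+4s$. The in-degree is at most two, and deleting the edge into $P$ leaves an acyclic graph.

Fix an assignment $x$ to the inputs. Call an edge between non-input variables *live* unless it enters a leaf variable whose literal is false. By induction, $\Gamma(\psi,Y)$ has a live path from $Y$ to its output exactly when $\psi(x)=1$. A cycle must traverse both $\Gamma(\varphi,P)$ and $\Gamma(\neg\varphi,Q)$, so the live graph is acyclic. Also, $P$, $Q$ and every gadget variable prefer the disjunction of their parents along live edges.

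In an improving cycle the parentless variables are constant. The others are then constant too, by induction along the live graph. So the CP-net is satisfiable.

Let $o_P(x)$ be the outcome with inputs $x$, with $P=1$, and with all else 0. Define $o_Q(x)$ likewise. If $\varphi(x)=1$, take a live path $P=Z_0,\dots,Z_l=Q$. From $o_P(x)$, raise $Z_1,\dots,Z_l$ in order, and then lower $Z_0,\dots,Z_{l-1}$ in order. Each lowering is improving, since no later vertex of the path has a live edge to an earlier one. Hence $o_Q(x)\succ o_P(x)$ is entailed. Symmetrically, $o_P(x)\succ o_Q(x)$ is entailed if $\varphi(x)=0$.

The pair $\{o_P(x),o_Q(x)\}$ depends only on $x$ and $s$. Labelled examples of $\varphi$ thus translate into entailed comparisons, and a hypothesis that orders these pairs predicts $\varphi$. □

This construction also answers the question of Brafman *et al.* [2004] unconditionally. Let $\varphi$ be parity, so that $n=O(m^2)$, and let $f$ be a value function. Every term of
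$$\textstyle\sum_x(-1)^{x_1+\dots+x_m}\big(f(o_Q(x))-f(o_P(x))\big)$$
is negative. The sum would vanish if $f$ were a sum of functions that each omit some input, as in [Minsky and Papert, 1969]. So every generalized additive value function for this CP-net has a factor with $\Omega(\sqrt n)$ variables.

The same graph settles the case of TCP-nets [Brafman *et al.*, 2006]. When $Y$ and $Z$ both prefer 1, the statement that $Y$ is *more important* than $Z$ ranks $Y=1,Z=0$ above $Y=0,Z=1$, all else being equal. Such a statement may be conditioned on other variables.

**Corollary 3 (Learning TCP-nets).** *PAC-learning satisfiable TCP-nets is at least as hard as PAC-learning Boolean formulas. This holds even if every variable unconditionally prefers 1 and each importance statement is conditioned on at most one literal.*

*Proof.* Replace each edge $Y\to Z$ between non-input variables by the statement that $Y$ is more important than $Z$ whenever the edge is live. Rank outcomes lexicographically, first by the inputs and then along a topological order of the live graph. This ranking satisfies all the statements. By transitivity along a live path, $o_P(x)\succ o_Q(x)$ is entailed if $\varphi(x)=1$, and the reverse is entailed otherwise. □

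We complete the classification by showing that prediction is tractable when feedback is confined to small sets of variables. The arguments here are simpler. They combine the idea behind ordering queries [Boutilier *et al.*, 2004] with standard methods for decision lists [Rivest, 1987; Helmbold *et al.*, 1990] and for lexicographic preferences [Booth *et al.*, 2010].

**Lemma 4 (First Differing Component).** *Let $K_1,K_2,\dots$ be the strongly connected components of a satisfiable CP-net, in topological order. If $K_i$ is the first on which $o$ and $o'$ differ, then no improving sequence from $o'$ to $o$ flips a variable of $K_1\cup\dots\cup K_{i-1}$.*

*Proof.* This union contains the parents of all its members. Its flips, performed alone, would form an improving cycle. □

**Theorem 6 (Online Learning with Small Components).** *Consider satisfiable CP-nets with in-degree at most $k$, domains of size at most $d$, and strongly connected components of size at most $c$. Put $\rho=(1+nd^2)^{c(k+1)}$. There is an online predictor that takes time $\mathrm{poly}(\rho)$ per pair and makes at most $n\rho$ mistakes on any sequence of entailed comparisons.*

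*Proof.* A *rule* is an ordered pair $(\alpha,\beta)$ of distinct assignments to the same set of at most $c(k+1)$ variables. It applies to two outcomes if one extends $\alpha$ and the other extends $\beta$, and it selects the former. There are at most $\rho$ rules.

Give each rule a counter, initially 1. Predict with an applicable rule of least counter, and increment that counter after a mistake.

Call a rule *good of level $i$* if it has the form $(u\alpha,u\beta)$, where $u$ assigns the parents of $K_i$ outside $K_i$, and improving flips within $K_i$ lead from $\beta$ to $\alpha$ under $u$. By satisfiability, the reverse of a good rule is not good.

Take an entailed comparison whose first differing component is $K_i$. No good rule of lower level applies. By Lemma 4, exactly one good rule of level $i$ applies, and it is correct. So some good rule always applies, and whenever a good rule errs, a good rule of lower level applies.

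It follows by induction over time that the counter of a good rule never exceeds its level. Indeed, if a good rule of level $i$ is chosen and errs, then another applicable rule has counter at most $i-1$, and so does the chosen rule before the increment. Every chosen rule therefore has counter at most $n$, and each rule causes at most $n$ mistakes. □

**Corollary 4 (Learning without Transparency).** *The class $\mathcal N_k$ is PAC-learnable for every fixed $k$, and so is $\mathcal S_1$.*

*Proof.* An efficient predictor with a polynomial mistake bound gives a PAC-learner [Littlestone, 1989]. For $\mathcal N_k$, take $c=1$.

For $\mathcal S_1$, delete the edges on which the CPTs do not depend. Each nontrivial component is then a ring in which every variable prefers its parent's value or its negation. We show that a ring of length at least three is unsatisfiable, so that $c=2$ suffices.

Call a variable *unsettled* if it lacks its preferred value. Assigning values around the ring leaves at most one variable unsettled. If there is none, change one value to obtain exactly two. Now some unsettled variable has a settled child on the ring. Flipping it is improving and preserves the number of unsettled variables on the ring. This can be repeated forever, so there is an improving cycle. □

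This is compatible with the NP-hardness of fitting, since the predictor is not required to be a CP-net that entails the sample.

Finally, Dimopoulos *et al.* [2009, Theorem 5] reduced the learning of $k$-juntas, the functions that depend on at most $k$ of their inputs, to the learning of $\mathcal N_k$. The converse also holds, for arbitrary comparisons and with $k$ allowed to grow.

**Theorem 7 (Reduction of CP-Net to Junta Learning).** *If $k$-juntas over $n$ variables are PAC-learnable in time $t\cdot\mathrm{poly}(1/\varepsilon,1/\delta)$, then $\mathcal N_k$ is PAC-learnable in time $\mathrm{poly}(t,n,1/\varepsilon,1/\delta)$.*

*Proof.* Boosting [Freund, 1995] turns the junta learner into a fitting procedure. Given at most $s$ examples labelled by a $k$-junta, it finds a consistent circuit of size $\mathrm{poly}(t,n)\log s$ with probability $1-\eta$, in time $\mathrm{poly}(t,n,s,\log(1/\eta))$. We enforce these bounds on all inputs and check every output for consistency. Take $\eta=\delta/(2n)$.

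Draw $s$ comparisons and build a list of variables as follows. For each unlisted $X$, consider the remaining comparisons that differ on $X$. From each, form an example whose input is the outcome with $X=0$, and whose label is the value of $X$ in the better outcome. Choose an $X$ for which fitting succeeds, append it to the list with its circuit, and discard these comparisons.

The remaining comparisons always agree on every listed variable. Let $X$ be the first unlisted variable in a topological order of the target. By Lemma 4, its examples are labelled by its CPT, which is a $k$-junta. So the list is completed with probability at least $1-\delta/2$.

To order a pair, use the circuit of the first listed variable on which the outcomes differ. This hypothesis is consistent with the sample and has size $\mathrm{poly}(t,n)\log s$. By Occam's razor [Blumer *et al.*, 1987], a sample of size $s=\mathrm{poly}(t,n,1/\varepsilon,1/\delta)$ suffices. □

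## 6 Conclusions

Satisfiable binary CP-nets with three parents can represent, with auxiliary variables, every partial order decidable in polynomial space. Predicting a user's choices from the sole knowledge that her preferences are local and consistent is therefore possible exactly when BPP = PSPACE. Of the two assumptions behind the earlier guarantees, transparency is unnecessary for prediction, while acyclicity cannot be relaxed by even one arbitrary edge if RSA is secure.

Two questions remain open. For in-degree two we have established cryptographic hardness of learning, but not the complexity of satisfiability or of ordering queries. Our latches use their third parent in an essential way, and every CP-net in $\mathcal S_2$ may yet have an efficiently computable value function. It would also be useful to know which restrictions on the graph, beyond small strongly connected components, make prediction tractable.

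## References

[Alanazi *et al.*, 2020] E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.

[Babichenko and Tamuz, 2016] Y. Babichenko and O. Tamuz. Graphical potential games. *Journal of Economic Theory*, 163, 2016.

[Beerel and Meng, 1992] P. Beerel and T. Meng. Semi-modularity and testability of speed-independent circuits. *Integration*, 13, 1992.

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inform. Proc. Letters*, 24, 1987.

[Booth *et al.*, 2010] R. Booth, Y. Chevaleyre, J. Lang, J. Mengin, and C. Sombattheera. Learning conditionally lexicographic preference relations. In *ECAI'10*, 2010.

[Boutilier *et al.*, 2004] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of AI Research*, 21, 2004.

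[Brafman and Domshlak, 2008] R. Brafman and C. Domshlak. Graphically structured value-function compilation. *Artificial Intelligence*, 172, 2008.

[Brafman *et al.*, 2004] R. Brafman, C. Domshlak, and T. Kogan. Compact value-function representations for qualitative preferences. In *UAI'04*, 2004.

[Brafman *et al.*, 2006] R. Brafman, C. Domshlak, and S. Shimony. On graphical modeling of preference and importance. *Journal of AI Research*, 25, 2006.

[Chevaleyre *et al.*, 2010] Y. Chevaleyre, F. Koriche, J. Lang, J. Mengin, and B. Zanuttini. Learning ordinal preferences on multiattribute domains: The case of CP-nets. In *Preference Learning*. Springer, 2010.

[Dimopoulos *et al.*, 2009] Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *IJCAI'09*, 2009.

[Engelberg *et al.*, 2013] R. Engelberg, A. Fabrikant, M. Schapira, and D. Wajc. Best-response dynamics out of sync: Complexity and characterization. In *EC'13*, 2013.

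[Fortnow and Klivans, 2009] L. Fortnow and A. Klivans. Efficient learning algorithms yield circuit lower bounds. *J. Comput. Syst. Sci.*, 75, 2009.

[Freund, 1995] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[Goldsmith *et al.*, 2008] J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of AI Research*, 33, 2008.

[Helmbold *et al.*, 1990] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

[Impagliazzo and Wigderson, 2001] R. Impagliazzo and A. Wigderson. Randomness vs time: Derandomization under a uniform assumption. *J. Comput. Syst. Sci.*, 63, 2001.

[Jaggard *et al.*, 2017] A. Jaggard, N. Lutz, M. Schapira, and R. Wright. Dynamics at the boundary of game theory and distributed computing. *ACM Trans. Econ. Comput.*, 5, 2017.

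[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

[Koriche and Zanuttini, 2010] F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174, 2010.

[Littlestone, 1989] N. Littlestone. From on-line to batch learning. In *COLT'89*, 1989.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Muller and Bartky, 1959] D. Muller and W. Bartky. A theory of asynchronous circuits. In *Int. Symposium on the Theory of Switching*, 1959.

[Rivest, 1987] R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

[Schäffer and Yannakakis, 1991] A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20, 1991.

[Sparsø and Furber, 2001] J. Sparsø and S. Furber, editors. *Principles of Asynchronous Circuit Design*. Kluwer, 2001.

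[Trevisan and Vadhan, 2007] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16, 2007.
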